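# A Comparison Proof of Feasibility and Stability for a Corrected Adaptive Tube MPC Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the adaptive model predictive control (MPC) scheme of Zhang and Shi for constrained linear systems with unknown constant parameters. Their recursive feasibility theorem is false as stated: we give a four-state example that meets its assumptions and becomes infeasible after one step. We then prove a corrected theorem by a short argument. The estimator, the cost and the form of the optimization problem are unchanged. Four conditions are imposed on the design data: two on the multiplier matrices, one on the terminal bound and one on updates of that bound and its horizon. They can always be met when the constraint set is bounded, and none can simply be deleted. Under these conditions, recursive feasibility follows from one comparison between two monotone recursions. Asymptotic stability then follows under the original assumption on the cost. If the previous plan is kept as a backup, constraint satisfaction and stability hold without the four conditions.

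## 1 Introduction

Model predictive control (MPC) enforces constraints by optimizing over predicted trajectories, so its guarantees depend on how model error is treated. Tube MPC encloses all possible predictions in a sequence of sets [3,6]. Adaptive tube MPC also reduces the uncertainty online. The optimization problem then changes at every step, and one must show that it remains solvable.

Several schemes have such a guarantee. Lorenzen, Cannon and Allgöwer [7] combine set-membership identification with homothetic tubes. Köhler et al. [5] propagate a scalar tube size and prove that each new tube lies inside the previous one. Cross sections with fixed normals and free offsets are treated in [6, Ch. 5] and are used for adaptive control in [8,9]. The feasibility proof in [9, Prop. 7] is particularly short, because the last cross section is required to be invariant and can therefore be repeated. Zhang and Shi [12] pair a recursive least squares (RLS) estimator with the tubes of Fleming, Kouvaritakis and Cannon [3]. Their last cross section need not be invariant, and their terminal constraints refer to a nominal trajectory that moves with the estimate. Hence the argument of [9] does not apply.

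In this work, we look for a simple proof of the main result of [12], namely recursive feasibility and asymptotic stability (Theorems 13 and 14 there). **That result cannot be proved as printed, because Theorem 13 is false.** In our counterexample the controller is undefined at the second step, so Theorem 14 also cannot hold on the whole initially feasible set. We prove both conclusions after the following changes to the design data.

- The tube multipliers are inherited from the previous step by convex combination (Assumption 4).
- The terminal multipliers are products of the tube multipliers (Assumption 5).
- The terminal bound is computed from reachable sets instead of powers of single vertex matrices (Assumption 6).
- The terminal horizon or bound is reduced only if the shifted plan passes an explicit test (Assumption 8).

The first two items fix choices that [12] leaves open. The other two replace conditions of [12].

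The proof removes the tube variables altogether. Every input plan has a least tube, generated by a monotone map that does not contain the nominal model. The least tube of the shifted plan lies below the old one, and all constraints are read off from this inequality. The tube coordinates are those of [6,8,9], and the use of nested tubes is familiar from [5,7]. Lemma 7 adapts the contraction estimate of [12, Prop. 4], which is credited there to [3]. Our contribution is the use of the least tube to settle both terminal constraints, together with the corrections and counterexamples. No result of [3] or [12] is assumed.

Section 2 states the problem and Section 3 treats the estimator. Section 4 describes the controller and proves the theorems. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation

Inequalities and maxima of vectors are taken entrywise, and $\mathbf 1$ is a vector of ones. For matrices, $\ge$ is the entrywise order, $\succeq$ is the semidefinite order, and $\|\cdot\|_\infty$ is the largest absolute row sum. Time is denoted by $k$ and the prediction step by $l$. We omit $k$ from predicted quantities.

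### 2.2 Problem setup

The plant and its constraint are

$$x_{k+1}=A(\theta^*)x_k+B(\theta^*)u_k, \tag{1}$$

$$Fx_k+Gu_k\le \mathbf 1. \tag{2}$$

Here $A(\theta)=A_0+\sum_i\theta_iA_i$ and $B(\theta)=B_0+\sum_i\theta_iB_i$. The unknown parameter $\theta^*$ lies in $\Theta_0=\{\theta:\|\theta\|\le r_0\}$, with $r_0>0$. Inputs have the form $u=Kx+v$ with a fixed gain $K$, and we put $\phi(\theta)=A(\theta)+B(\theta)K$.

Fix a horizon $N\ge1$. A *plan* is a sequence $\mathbf v=(v_0,\dots,v_{N-1})$, extended by $v_l=0$ for $l\ge N$. Its *shift* is $\mathbf v^+=(v_1,\dots,v_{N-1},0)$.

**Definition 1.** A set $\mathcal Z$ is robustly positively invariant (RPI) for a parameter set $\Pi$ if $(F+GK)x\le\mathbf 1$ and $\phi(\theta)x\in\mathcal Z$ whenever $x\in\mathcal Z$ and $\theta\in\Pi$. The largest such set is the maximal RPI (MRPI) set.

## 3 Uncertainty Estimation

This section recalls the estimator of [12], which builds on [1], and proves the one property that the controller needs.

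### 3.1 Parameter estimation

Let $g_k$ be the matrix with columns $A_ix_k+B_iu_k$, $i\ge1$. Write $\tilde x_k=x_k-\hat x_k$ and $\tilde\theta_k=\theta^*-\hat\theta_k$. With a Schur stable matrix $K_e$, $w_0=0$ and $\eta_0=\tilde x_0$, the filters are

$$\begin{aligned}
w_{k+1}&=g_k-K_ew_k,\qquad \eta_{k+1}=-K_e\eta_k,\\
\hat x_{k+1}&=A_0x_k+B_0u_k+g_k\hat\theta_{k+1}+K_e\tilde x_k+K_ew_k(\hat\theta_k-\hat\theta_{k+1}).
\end{aligned}\tag{3}$$

They give $\tilde x_{k+1}-w_{k+1}\tilde\theta_{k+1}=-K_e(\tilde x_k-w_k\tilde\theta_k)$, and hence $\tilde x_k-\eta_k=w_k\tilde\theta_k$ for all $k$. The RLS update is

$$\Gamma_{k+1}=\lambda\Gamma_k+w_k^{\mathsf T}w_k,\qquad
\hat\theta_{k+1}=\hat\theta_k+\Gamma_{k+1}^{-1}w_k^{\mathsf T}(\tilde x_k-\eta_k),\qquad
\mathcal V_{k+1}=\lambda\mathcal V_k, \tag{4}$$

where $\lambda\in(0,1)$, $\hat\theta_0=0$, $\Gamma_0=\beta I\succ0$ and $\mathcal V_0=\beta r_0^2$. The update (4) may be skipped at any instant, in which case its three quantities are held.

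### 3.2 Uncertainty set estimation

Define

$$\hat\Theta_k=\{\theta:(\theta-\hat\theta_k)^{\mathsf T}\Gamma_k(\theta-\hat\theta_k)\le\mathcal V_k\},\qquad \Theta_k=\bigcap_{i\le k}\hat\Theta_i .$$

**Lemma 2.** For every $k$, both $\theta^*$ and $\hat\theta_k$ belong to $\Theta_k$.

**Proof.** Put $S_k=r_0^{-2}\mathcal V_k\Gamma_k^{-1}$. By (4), $I=S_0\succeq S_1\succeq\cdots\succ0$. Each update satisfies the usual RLS identity $\Gamma_{k+1}\tilde\theta_{k+1}=(\Gamma_{k+1}-w_k^{\mathsf T}w_k)\tilde\theta_k=\lambda\Gamma_k\tilde\theta_k$ (cf. [4]), so $\tilde\theta_k=S_k\theta^*$.

For $i\le k$, both $\theta^*-\hat\theta_i=S_i\theta^*$ and $\hat\theta_k-\hat\theta_i=(S_i-S_k)\theta^*$ therefore have the form $\Delta\theta^*$ with $0\preceq\Delta\preceq S_i$. The eigenvalues of $S_i^{-1/2}\Delta S_i^{-1/2}$ lie in $[0,1]$, so $\Delta S_i^{-1}\Delta\preceq S_i\preceq I$. Thus $(\Delta\theta^*)^{\mathsf T}S_i^{-1}\Delta\theta^*\le r_0^2$, which is the inequality defining $\hat\Theta_i$. ∎

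At time $k$ the controller uses the estimate $\vartheta_k=\hat\theta_{k+1}$ and a polytope $\Pi_k\supseteq\Theta_{k+1}$. As in [12], each polytope is intersected with its predecessor. Therefore

$$\theta^*,\vartheta_k\in\Pi_k,\qquad \Pi_{k+1}\subseteq\Pi_k. \tag{5}$$

## 4 Adaptive Model Predictive Control

In this section, we write the constraints of [12] in terms of the least tube and then prove the two theorems. All data used at time $k$ carry the index $k$.

### 4.1 Error tube and least tube

Let $\theta_k^j$ be the vertices of $\Pi_k$, and put $\phi_k^j=\phi(\theta_k^j)$ and $B_k^j=B(\theta_k^j)$. As in [12], we are given a shape matrix $V$ and multipliers $H\ge0$, $H_k^j\ge0$ with

$$HV=F+GK,\qquad H_k^jV=V\phi_k^j,\qquad h_k:=\max_j\|H_k^j\|_\infty<1 .$$

The nominal trajectory of a plan is

$$z_0=x_k,\qquad z_{l+1}=\phi(\vartheta_k)z_l+B(\vartheta_k)v_l. \tag{6}$$

Its error tube has cross sections $\{e:Ve\le\alpha_l\}$, subject to

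$$\alpha_0\ge0, \tag{7a}$$

$$\alpha_{l+1}\ge H_k^j\alpha_l+V(\phi_k^jz_l+B_k^jv_l-z_{l+1})\quad\text{for all }j, \tag{7b}$$

$$H\alpha_l+(F+GK)z_l+Gv_l\le\mathbf 1. \tag{7c}$$

Condition (7a) says that the tube contains the measured state, as required in [12, (12a)]. The other two are [12, (15)].

Consider the map $\mathcal T_k(b,v)=\max_j\,(H_k^jb+VB_k^jv)$, which is nondecreasing in $b$. The *least tube* of a plan is the infinite sequence

$$b_0=Vx_k,\qquad b_{l+1}=\mathcal T_k(b_l,v_l). \tag{8}$$

**Lemma 3.**

(i) The sequence $\alpha_l=b_l-Vz_l$ is the least solution of (7a) and (7b).

(ii) If $y_0=x_k$ and $y_{l+1}=\phi(\theta_l)y_l+B(\theta_l)v_l$ for some points $\theta_l\in\Pi_k$, then $Vy_l\le b_l$ for all $l$. In particular, $Vz_l\le b_l$.

**Proof.** Since $H_k^jV=V\phi_k^j$, condition (7b) reads $\alpha_{l+1}+Vz_{l+1}\ge\mathcal T_k(\alpha_l+Vz_l,v_l)$. Likewise, $Vy_{l+1}$ is a convex combination of the vectors $H_k^jVy_l+VB_k^jv_l$, so $Vy_{l+1}\le\mathcal T_k(Vy_l,v_l)$. Both claims follow by induction from monotonicity. ∎

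By (5), every new vertex is a convex combination of old ones. We use the same weights for the multipliers.

**Assumption 4.** For each $k$ and $j$ there are weights $\mu_i\ge0$, with $\sum_i\mu_i=1$, such that $\theta_{k+1}^j=\sum_i\mu_i\theta_k^i$ and $H_{k+1}^j=\sum_i\mu_iH_k^i$.

This rule always produces valid multipliers, with $h_{k+1}\le h_k$. Since an average is at most a maximum, it also gives

$$\mathcal T_{k+1}(b,v)\le\mathcal T_k(b,v)\quad\text{for all }b,v. \tag{9}$$

### 4.2 Terminal sets

Let the polytope $\mathcal Z_k=\{x:V_kx\le\mathbf 1\}$ be the MRPI set for $\Pi_k$, and let $D_k\ge0$ satisfy $D_kV=V_k$. Given an integer $M_k\ge0$ and a number $\gamma_k>0$, the terminal constraints of [12, (21)] are

$$V_kz_N+D_k\alpha_N\le\mathbf 1,\qquad 0\le\alpha_{N+M_k}\le\gamma_k\mathbf 1. \tag{10}$$

A plan is *feasible* at time $k$ if some $\alpha_0,\dots,\alpha_{N+M_k}$ satisfy (7) and (10). By Lemma 3, the least solution of (7a) and (7b) is nonnegative. Since $H,D_k\ge0$, it suffices to test that solution. Hence a plan is feasible if and only if

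$$Hb_l+Gv_l\le\mathbf 1\quad(0\le l\le N+M_k), \tag{11a}$$

$$D_kb_N\le\mathbf 1, \tag{11b}$$

$$b_{N+M_k}\le Vz_{N+M_k}+\gamma_k\mathbf 1. \tag{11c}$$

The MRPI set is cut out by the inequalities $(F+GK)\phi_k^{j_s}\cdots\phi_k^{j_1}x\le\mathbf 1$, $s\ge0$, and the usual construction [10] forms $V_k$ from finitely many of these rows. Since $(F+GK)\phi_k^{j_s}\cdots\phi_k^{j_1}=HH_k^{j_s}\cdots H_k^{j_1}V$, the following choice is available.

**Assumption 5.** Every row of $D_k$ is a row of some product $HH_k^{j_s}\cdots H_k^{j_1}$ with $s\ge0$.

Next, define the reachable sets

$$\mathcal R_{0|k}=\mathcal Z_k,\qquad \mathcal R_{l+1|k}=\{\phi(\theta)y:\theta\in\Pi_k,\ y\in\mathcal R_{l|k}\}.$$

They contain the origin, and they decrease with $l$ because $\mathcal Z_k$ is RPI.

**Assumption 6.** For every $k$, we have $\gamma_k\|H\|_\infty\le1$ and

$$V(y'-y)\le(1-h_k)\gamma_k\mathbf 1\quad\text{for all }y,y'\in\mathcal R_{M_k+1|k}. \tag{12}$$

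**Lemma 7.** Under Assumption 6, every plan that is feasible at time $k$ satisfies

$$b_l\le Vy+\gamma_k\mathbf 1\quad\text{for all }l>N+M_k\text{ and all }y\in\mathcal R_{M_k+1|k}. \tag{13}$$

Moreover, the inequality in (11a) holds for all $l\ge0$.

**Proof.** Suppose that $b_l\le Vp+\gamma_k\mathbf 1$ for some $l\ge N$ and $p\in\mathcal R_{M_k|k}$. By (12), every $y\in\mathcal R_{M_k+1|k}$ then satisfies

$$b_{l+1}\le\max_jV\phi_k^jp+h_k\gamma_k\mathbf 1\le Vy+\gamma_k\mathbf 1 .$$

We have $V_kz_N\le D_kb_N\le\mathbf 1$, so $z_N\in\mathcal Z_k$ and $z_{N+M_k}\in\mathcal R_{M_k|k}$. By (11c), the step above applies at $l=N+M_k$ with $p=z_{N+M_k}$. It then applies at every later $l$ with $p=0$, which proves (13). Taking $y=0$ in (13) gives $Hb_l\le\gamma_kH\mathbf 1\le\mathbf 1$ for $l>N+M_k$. ∎

Thus, under Assumption 6, it makes no difference whether (7) is imposed up to $N+M_k$ or for all $l$.

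**Assumption 8.** For every $k$, either $M_{k+1}\ge M_k$ and $\gamma_{k+1}\ge\gamma_k$, or the shift of the plan applied at time $k$ satisfies (11c) at time $k+1$.

The second alternative allows the horizon to be shortened. Testing it takes one run of (6) and (8), and no optimization.

**Remark 9.** Assumptions 4, 5, 6 and 8 can be met together whenever (2) defines a bounded set. In that case there is an $r$ such that $(F+GK)x\le\mathbf 1$ implies $\|Vx\|_\infty\le r$. Under Assumption 4, we have $\|V\phi(\theta)x\|_\infty\le h_0\|Vx\|_\infty$ for $\theta\in\Pi_k$. All sufficiently long products in the description of $\mathcal Z_k$ are therefore redundant, so $D_k$ can be chosen as in Assumption 5. Also, $\|Vy\|_\infty\le rh_0^l$ on $\mathcal R_{l|k}$. Hence the constant choice $\gamma_k=\gamma=1/\|H\|_\infty$ and $M_k=M$ works as soon as $2rh_0^{M+1}\le(1-h_0)\gamma$.

### 4.3 Cost function

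The cost is $J_k(x,\mathbf v)=\xi^{\mathsf T}W_k\xi$, where $\xi$ stacks $x$ and $\mathbf v$, and $W_k\succ0$. Fix weights $Q,R\succ0$. The next assumption restates conditions (23) and (24) of [12].

**Assumption 10.** For all $x$, $\mathbf v$ and $\theta\in\Theta_{k+1}$, with $u=Kx+v_0$,

$$J_k\big(\phi(\theta)x+B(\theta)v_0,\mathbf v^+\big)\le J_k(x,\mathbf v)-x^{\mathsf T}Qx-u^{\mathsf T}Ru. \tag{14}$$

In addition, $J_{k+1}(x_{k+1},\mathbf v_k^+)\le J_k(x_{k+1},\mathbf v_k^+)$, where $\mathbf v_k$ is the plan applied at time $k$.

### 4.4 Algorithm and closed-loop properties

Let $\mathbb P_k$ be the problem of minimizing $J_k(x_k,\mathbf v)$ over the feasible plans. The cost is strictly convex and the feasible set is a polyhedron, so there is a unique minimizer whenever $\mathbb P_k$ is feasible. The data for $k=0$ are fixed offline.

**Algorithm 1.** At each time $k$:

1. Update the estimate and choose $\Pi_k,H_k^j,\mathcal Z_k,D_k,M_k,\gamma_k,W_k$. Alternatively, skip (4) and keep the previous data. (In [12] this is done when $\|\tilde x_k\|$ and $\mathcal V_k$ are below given tolerances.)
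2. Compute the minimizer $\mathbf v_k$ of $\mathbb P_k$.
3. Apply $u_k=Kx_k+v_0$, where $v_0$ is the first entry of $\mathbf v_k$.

**Theorem 11.** Let Assumptions 4, 5, 6 and 8 hold, and let $\mathbb P_0$ be feasible. Then, under Algorithm 1, $\mathbf v_k^+$ is feasible for $\mathbb P_{k+1}$ for every $k$, and (2) holds at all times.

**Proof.** Let $\mathbf v=\mathbf v_k$ be feasible at time $k$, with least tube $b_l$. Condition (11a) at $l=0$ is (2). Let $b_l'$ and $z_l'$ be the least tube and nominal trajectory of $\mathbf v^+$ at time $k+1$.

Lemma 3(ii) gives $b_0'=Vx_{k+1}\le b_1$. If $b_l'\le b_{l+1}$, then (9) and monotonicity give $b'_{l+1}=\mathcal T_{k+1}(b_l',v_{l+1})\le\mathcal T_k(b_{l+1},v_{l+1})=b_{l+2}$. Hence

$$b_l'\le b_{l+1}\quad\text{for all }l\ge0. \tag{15}$$

We now check (11) at time $k+1$.

- By (15) and Lemma 7, $Hb_l'+Gv_{l+1}\le Hb_{l+1}+Gv_{l+1}\le\mathbf 1$ for all $l\ge0$. This gives (11a).

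- By (8) and the previous item, $HH_{k+1}^{j_s}\cdots H_{k+1}^{j_1}b_N'\le Hb'_{N+s}\le\mathbf 1$. By Assumption 5, this gives (11b).

- For (11c), Assumption 8 lets us suppose that $M_{k+1}\ge M_k$ and $\gamma_{k+1}\ge\gamma_k$. We have $V_kz'_{N-1}\le D_kb'_{N-1}\le D_kb_N\le\mathbf 1$, so $z'_{N-1}\in\mathcal Z_k$. Put $m=N+M_{k+1}$. Since $\vartheta_{k+1}\in\Pi_k$, the point $z_m'=\phi(\vartheta_{k+1})^{M_{k+1}+1}z'_{N-1}$ lies in $\mathcal R_{M_k+1|k}$. Then (15) and (13) give $b_m'\le b_{m+1}\le Vz_m'+\gamma_{k+1}\mathbf 1$.

Induction on $k$ completes the proof. ∎

**Theorem 12.** Let Assumptions 4, 5, 6, 8 and 10 hold. Then the origin of (1) under Algorithm 1 is asymptotically stable, and $x_k\to0$ for every $x_0$ at which $\mathbb P_0$ is feasible.

**Proof.** Theorem 11, optimality and Assumption 10 with $\theta=\theta^*$ give

$$\begin{aligned}
J_{k+1}(x_{k+1},\mathbf v_{k+1})&\le J_{k+1}(x_{k+1},\mathbf v_k^+)\le J_k(x_{k+1},\mathbf v_k^+)\\
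&\le J_k(x_k,\mathbf v_k)-x_k^{\mathsf T}Qx_k .
\end{aligned}\tag{16}$$

Hence $\sum_kx_k^{\mathsf T}Qx_k\le J_0(x_0,\mathbf v_0)$, and $x_k\to0$.

For the zero plan at time $0$, the vectors $b_l$ and $z_l$ are continuous in $x_0$ and vanish at $x_0=0$. Since $\gamma_0>0$, that plan satisfies (11) for all small $x_0$. For such $x_0$ and every $k$,

$$\lambda_{\min}(Q)\|x_k\|^2\le J_0(x_0,0)\le\lambda_{\max}(W_0)\|x_0\|^2,$$

which proves Lyapunov stability. ∎

One may instead keep the design data of [12] and retain the old plan as a backup. This device comes from suboptimal MPC [11], and a backup solution is used with adaptive tubes in [2].

**Corollary 13.** Modify Algorithm 1 by setting $\mathbf v_{k+1}=\mathbf v_k^+$ whenever $\mathbb P_{k+1}$ is infeasible or its minimum exceeds $J_{k+1}(x_{k+1},\mathbf v_k^+)$. Let Assumption 10 hold and let $\mathbb P_0$ be feasible. Then (2) holds at all times and the conclusions of Theorem 12 hold, without Assumptions 4, 5, 6 and 8.

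**Proof.** Call a plan *safe* if the true plant, driven by that plan from the current state, satisfies (2) forever. A feasible plan is safe: by Lemma 3(ii), (11a) covers the first $N$ steps, and (11b) then puts the state in the RPI set $\mathcal Z_k$. The shift of a safe plan is safe at the next state, so every applied plan is safe. The first inequality in (16) now holds by construction, and the rest of the proof of Theorem 12 is unchanged. ∎

**Remark 14.** The inequality (15) involves neither nominal model, so instants with and without an estimator update need no separate treatment. The proof also dispenses with the two propositions that [12] derives by reference to [3], the lemma on monotone horizons, the comparison with the true infinite-horizon cost, and the assumption linking successive terminal sets.

## 5 Counterexamples

This section shows that [12, Thm. 13] is false, and that Theorem 11 fails if any one of its four assumptions is deleted.

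In place of Assumption 6, [12, (18)] requires

$$\frac{\bar c+\bar g}{1-h_k}\le\gamma_k\le\frac{1-\bar f}{\|H\|_\infty}. \tag{17}$$

Here $\bar f$, $\bar c$ and $\bar g$ are the largest entries of $(F+GK)p$, $V(\phi_k^j-\phi(\vartheta_k))p$ and $V\phi_k^j(p-p')$, respectively, over all $j$ and all $p,p'\in(\phi_k^j)^{M_k}\mathcal Z_k$. The other hypotheses of [12, Thm. 13] are $M_{k+1}\le M_k$, $\gamma_{k+1}\ge\gamma_k$, the inclusion $\phi(\theta)\mathcal Z_k\subseteq\mathcal Z_{k+1}$ for $\theta\in\Theta_{k+2}$, and Assumption 10.

Both examples have $x\in\mathbb R^4$, with coordinates $x^{(i)}$ and unit vectors $e_i$. They share the data

$$\Theta_0=[-1,1],\quad B=e_4,\quad K=0,\quad N=1,\quad Q=I,\quad R=1,\quad V=\begin{bmatrix}I\\-I\end{bmatrix}.$$

The constraints are $|x^{(i)}|\le1$ for $i\le3$, $|x^{(4)}|\le\frac12$ and $|u|\le1$. In both examples, $\phi(\theta)=A(\theta)$ has zero fourth row and column, and its induced $2$-norm and $\infty$-norm are at most $0.9$. Hence the MRPI set $\mathcal Z$ is the state constraint box, and the constant matrix $W=\operatorname{diag}(6,6,6,1,2)$ satisfies Assumption 10.

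Unless stated otherwise, we take

$$D=\operatorname{diag}(1,1,1,2,1,1,1,2),\qquad H=\begin{bmatrix}D\\0\end{bmatrix},\qquad H^j=\begin{bmatrix}\phi^j_+&\phi^j_-\\ \phi^j_-&\phi^j_+\end{bmatrix},$$

where $\phi^j_\pm\ge0$ are the positive and negative parts of $\phi^j$. Then $\|H\|_\infty=2$, and $\mathcal T_k$ maps a box to the smallest box containing its images.

In both examples $g_0=0$, so $\Pi_0=\Pi_1=[-1,1]$ and $\vartheta_0=\vartheta_1=0$, whatever $\theta^*$ is. The input affects only the fourth coordinate.

**Example 1 (the terminal bound).** Let $a=0.9$, $x_0=e_1$ and

$$\phi(\theta)e_1=ae_2,\qquad \phi(\theta)e_2=\tfrac{a(1+\theta)}2e_3,\qquad \phi(\theta)e_3=\tfrac{a(1-\theta)}2e_1 .$$

Since $\phi(\pm1)^3=0$, condition (17) with $M=3$ reads $0\le\gamma\le\frac12$. For $M\le2$ we have $a^2e_3\in\phi(1)^M\mathcal Z$, so $\bar c\ge a^3/2$. As $h_k=0.9$, (17) then has no solution. We take $M_k=3$ and $\gamma_k=\frac12$ for all $k$, which are the shortest horizon and the largest bound that [12] allows. All hypotheses of [12, Thm. 13] hold.

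At time $0$, the zero plan gives the following least tube.

| $l$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\{x:Vx\le b_l\}$ | $\{e_1\}$ | $\{ae_2\}$ | $[0,a^2]e_3$ | $[0,a^3]e_1$ | $[0,a^4]e_2$ |
| $z_l$ | $e_1$ | $ae_2$ | $\frac{a^2}{2}e_3$ | $\frac{a^3}{4}e_1$ | $\frac{a^4}{4}e_2$ |

These cross sections and all later ones lie in $\mathcal Z$, and $\|\alpha_4\|_\infty=\frac34a^4=0.492075<\frac12$. The zero plan is therefore feasible. It is optimal because $W$ is diagonal, so $x_1=ae_2$.

At time $1$, for any plan, the parameter sequence $1,-1,1,1$ leads to $y_4=a^5e_3$, while $z_4=\frac18a^5e_3$. Lemma 3 gives

$$\|\alpha_4\|_\infty\ge\tfrac78a^5=0.51667875>\tfrac12 .$$

Thus $\mathbb P_1$ is infeasible, for every choice of multipliers. The cause is that the sets $(\phi^j)^M\mathcal Z$ in (17) need not contain the nominal state that they are meant to bound. Assumptions 4, 5 and 8 hold here, and only Assumption 6 fails.

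**Example 2 (horizon and multipliers).** Let $x_0=e_3$ and

$$\phi(\theta)x=\tfrac{1+\theta}{8}\big(x^{(1)}-x^{(2)}\big)(e_1+e_2)+\tfrac14x^{(3)}e_1 .$$

Any product of three such matrices vanishes. Hence $\gamma_k=2^{-8}$ satisfies both Assumption 6 and (17) for every $M_k\ge2$. Take $M_0=4$.

Starting from $e_1/4$, the least tube has its first two coordinates in $[0,\frac1{16}]$ at $l=1$. For $l\ge2$ they fill $[-2^{-4-l},2^{-4-l}]$, and $z_l=0$. Starting from $x_0$, the same tube appears one step later. So the zero plan is feasible at time $0$, with $\|\alpha_5\|_\infty=2^{-8}$, and $x_1=e_1/4$.

Let $L=\begin{bmatrix}I&I\\I&I\end{bmatrix}$, so that $LV=0$. Each of the following changes at time $1$ is permitted in [12] and makes $\mathbb P_1$ infeasible.

- Take $M_1=2$. Then $\|\alpha_3\|_\infty\ge2^{-7}>\gamma_1$. Only Assumption 8 fails.
- Take $H_1^j=H^j+L/10$, so that $h_1=0.95$. From $l=2$ on, the half-width of the tube is multiplied by $0.7$ at each step. Hence $\|\alpha_5\|_\infty\ge0.7^3\cdot2^{-6}>\gamma_1$. Only Assumption 4 fails.
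- Take $D_1=D+16L$. The first entry of $D_1b_1$ is then $17/16>1$. Only Assumption 5 fails.

## 6 Conclusion

We have shown that the recursive feasibility theorem of [12] fails as stated and holds under four conditions on the design data. The proof rests on the comparison $b_l'\le b_{l+1}$ between least tubes, and stability follows under the original assumption on the cost. The correction has a price. The reachable sets in Assumption 6 may require a longer terminal horizon than (17), and shortening the horizon requires a test. The backup rule of Corollary 13 avoids both costs and preserves constraint satisfaction and stability, although the optimization problem itself may then be infeasible at some steps.
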